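\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}

\title{Exact Regulation and the Cost of Safe Exploration\\ in Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a reinforcement learning controller that steers a control affine system with unknown drift to the origin inside a safe set described by a control barrier function. Existing safe actor-critic methods guarantee ultimate boundedness under excitation, smoothness, and gain conditions. We remove these conditions and prove convergence. On a compact safe set, a single controller regulates with finite cost every locally Lipschitz plant for which the barrier is strictly valid, the constrained problem is feasible, and the origin is locally exponentially stabilizable. If the drift depends linearly on $p$ unknown parameters, convergence is exponential. At a sufficiently fine resolution, the total cost, learning included, then exceeds the state-constrained optimum by at most $p$ times the supremum of the constrained value function, up to an arbitrarily small error. We show by example that the factor $p$ cannot be reduced.
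\end{abstract}

\section{Introduction}
A controller that learns on a safety-critical system has to respect its constraints before it knows the dynamics, and it still has to complete its task. Control barrier functions (CBFs) \cite{Ames,Jankovic} address the first requirement and approximate dynamic programming \cite{Kamalapurkar} the second. Cohen and Belta \cite{CB} combined the two by adding a barrier-gradient \emph{safeguarding controller} to a policy learned through simulation of experience. Their main result \cite[Thm.~2]{CB} gives safety and uniform ultimate boundedness of the state and weight errors. Besides conditions on the barrier, it assumes that
\begin{itemize}
\item[(H1)] the unconstrained value function has a locally Lipschitz gradient;
\item[(H2)] the regressors of the critic satisfy an excitation condition;
\item[(H3)] the error of the parameter identifier decays to a ball;
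\item[(H4)] the gains satisfy inequalities involving unknown and trajectory-dependent quantities.
\end{itemize}
The ultimate bound need not be small. The safeguard can trap the state behind an obstacle even when the policy has been learned perfectly (see Sec.~\ref{sec:ex}, and \cite{Reis} for the same effect in CBF quadratic programs).

We keep the division into a learned policy and a safeguard, but change what is learned and how. Our critic approximates the \emph{constrained} value function on a sequence of dyadic scales, and its entries only increase. We show that they stay below the cost of any safe trajectory, up to a small error, whatever data are collected. This bound takes the place of (H1)--(H4), and it yields convergence to the origin together with bounds on the cost actually incurred.

\paragraph*{Related work}
Wang et al.\ \cite{Wang} extend the safeguard of \cite{CB} to high relative degree and matched disturbances and adapt its gain, while retaining (H1). Satharasi et al.\ \cite{Satharasi} move the constraint into the value function through a barrier state and prove local ultimate boundedness under smoothness, excitation, and gain conditions. Vu \cite{Vu} obtains practical fixed-time stability for an inverse-optimal cost under finite excitation. Shen et al.\ \cite{Shen} use the identifier of Karafyllis and Krstic \cite{KK} to guarantee safety with at most $p$ parameter updates and no excitation. They start from a given control Lyapunov function, whose decrease is relaxed when it conflicts with safety. Closest in scope is the work of Prajapat et al.\ \cite{Prajapat}, who safely learn a near-optimal finite-horizon policy along one trajectory of a noisy discrete-time system. They require a known kernel norm bound on the dynamics and a known invariant and controllable initial set. To our knowledge, no earlier result gives safe convergence to the origin for an arbitrary unknown Lipschitz drift under feasibility assumptions like ours, or the sharp cost of learning in the parametric case.

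Several of our tools are classical. Raising an optimistic value estimate along real or simulated trials is the principle of real-time search and dynamic programming \cite{Korf,Barto}, and the update we use is its worst-case form \cite{Heger,Koenig}. Treating the position within a grid cell as adversarial comes from \cite{Moore,Grune}. Trusting a model only where the data determine it follows \cite{Brafman,Li}, and mistakes are counted by a dimension in \cite{Wen,KK}. Enlarging a family of controllers after each failure goes back to universal adaptive control \cite{Martensson}. The new elements are a safeguard whose energy is bounded uniformly up to the boundary, a bound on the critic that is uniform across scales and needs no regularity of the value function, and the resulting guarantees for undiscounted, state-constrained regulation in continuous time.

\paragraph*{Contributions}
We make three contributions. First, we replace ultimate boundedness by convergence with finite cost, without (H1)--(H4) (Theorem~\ref{thm:main}). On compact safe sets the model error may be arbitrarily large. On unbounded ones we need either an exact model or a controller that returns the state to a ball, which is what \cite[Thm.~2]{CB} provides (Corollary~\ref{cor:fallback}). Second, we compare the incurred cost and the learned value with the true constrained optimum (Theorem~\ref{thm:cost}). Third, we show that the parametric cost bound is sharp (Proposition~\ref{prop:lower}) and that some additional hypothesis is necessary on unbounded sets (Proposition~\ref{prop:unbounded}).

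\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\B_b(x)$ for the closed ball of radius $b$ about $x$, and $\B_b\coloneqq\B_b(0)$. Gradients are row vectors, $L_fh\coloneqq\nabla h\,f$, and $L_gh\coloneqq\nabla h\,g$. The pseudoinverse of $G$ is $G^\dagger$, and $\lfloor\cdot\rfloor$ acts componentwise. The letter $C$ denotes a finite constant that may change from line to line.

\section{Preliminaries and Problem Formulation}
The plant is
\begin{equation}\label{eq:dyn}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, locally Lipschitz $f$ and $g$, and $f(0)=0$. The state is measured exactly, $g$ is known, and $f$ is unknown. The safe set $\C=\{h\geq0\}$ has boundary $\partial\C=\{h=0\}$ and interior $\D=\{h>0\}$, where $h$ is known, $\nabla h$ is locally Lipschitz, and $h(0)>0$. For symmetric positive definite $Q$ and $R$, the cost is
\[
J(x_0,u)\coloneqq\int_0^\infty r(x(t),u(t))\,dt,\qquad r(x,u)\coloneqq x^TQx+u^TRu .
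\]
Let $\Omega\coloneqq\{x\in\D\,|\,\|x\|<\zeta\}$. Except in Corollary~\ref{cor:fallback} we take $\zeta=\infty$, so that $\Omega=\D$. The \emph{constrained value function} $V(x_0)$ is the infimum of $J(x_0,u)$ over bounded piecewise continuous inputs whose trajectory stays in $\Omega$ for all $t\geq0$. We do not assume that $V$ is continuous.

\begin{assumption}\label{as:cbf}
If $x\in\partial\C$ and $L_gh(x)=0$, then $L_fh(x)>0$.
\end{assumption}

\begin{assumption}\label{as:feas}
(a) $V$ is finite on $\Omega$. (b) Some locally Lipschitz feedback $k_0$ with $k_0(0)=0$ makes the origin locally exponentially stable.
\end{assumption}

\begin{remark}
The controller knows neither $V$ nor $k_0$. Assumption~\ref{as:cbf} is the strict CBF condition (cf.\ \cite{Jankovic}), and it holds for every drift when $L_gh\neq0$ on $\partial\C$. Assumption~\ref{as:feas}(a) is necessary for safe regulation with finite cost from every initial state. Assumption~\ref{as:feas}(b) follows from (H1). Indeed, the unconstrained value function $V^*$ then has $\nabla V^*(0)=0$, so the optimal feedback is locally Lipschitz and vanishes at the origin, and $V^*\leq C\|x\|^2$ locally. Near the origin the optimal closed loop satisfies $\dot V^*\leq-\lambda_{\min}(Q)\|x\|^2$ and $\|x(t)\|\geq e^{-Lt}\|x(0)\|$ for some $L>0$. Integration gives $V^*\geq\lambda_{\min}(Q)\|x\|^2/(2L)$, and exponential stability follows.
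\end{remark}

\begin{problem}
Without knowledge of $f$, find a causal controller that keeps $x(t)$ in $\D$ and achieves $x(t)\to0$ from every $x_0\in\D$, and bound its cost in terms of $V$.
\end{problem}

\section{Finite-Energy Safeguarding Controllers}
As in \cite{CB}, the input is the sum of a learned term $v$ and a term that does not depend on the drift:
\begin{equation}\label{eq:u}
u=v+k_b(x),\qquad k_b(x)\coloneqq\kappa(x)L_gh(x)^T,\qquad
\kappa(x)\coloneqq c_b\Big[\big(h(0)/h(x)\big)^{1/4}-1\Big],
\end{equation}
where $c_b>0$. The map $k_b$ is locally Lipschitz on $\D$. Since $\kappa(0)=0$, it vanishes at the origin and is differentiable there. Its singularity on $\partial\C$ is much weaker than the one in \cite{CB}. The next two results show that it is strong enough for safety and weak enough to make a retreat from the boundary cheap.

\begin{theorem}\label{thm:safe}
Let Assumption~\ref{as:cbf} hold and let $b>0$. There exist $\gamma,\mu>0$ such that, for every $\bar v\geq0$, every solution of \eqref{eq:dyn}, \eqref{eq:u} with $x(0)\in\D$ and $\|v(t)\|\leq\bar v$ satisfies
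\begin{equation}\label{eq:margin}
h(x(t))\geq\min\big\{h(x(0))+\gamma t,\ \mu(1+\bar v)^{-8}\big\}
\end{equation}
while it remains in $\B_b$. In particular, it can be continued in $\D$ during this time, and $\|u\|\leq C(1+\bar v)^2$, where $C$ depends on the solution only through $b$ and a positive lower bound on $h(x(0))$.
\end{theorem}

\begin{proof}
For $q\in\mathbb N$, the subsets of $\C\cap\B_b$ on which $L_fh+q\|L_gh\|^2+qh>1/q$ are relatively open and increase with $q$. By Assumption~\ref{as:cbf} they cover this compact set, so one of them equals it. For that $q$, put $\gamma\coloneqq1/(4q)$. Then $L_fh\geq2\gamma-q\|L_gh\|^2$ wherever $h\leq1/(2q^2)$. Young's inequality gives $\bar v\|L_gh\|\leq\gamma+q\bar v^2\|L_gh\|^2$, so at such points
\[
\dot h\geq\gamma+\big(\kappa-q(1+\bar v^2)\big)\|L_gh\|^2 .
\]
Let $\mu\coloneqq\min\{1/(2q^2),\,h(0)(1+q/c_b)^{-4}\}$. If $h\leq\mu(1+\bar v)^{-8}$, then $\kappa\geq q(1+\bar v)^2$ and hence $\dot h\geq\gamma$. This proves \eqref{eq:margin}. The solution therefore stays in a compact subset of $\D$, and substituting \eqref{eq:margin} into \eqref{eq:u} bounds $u$.
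\end{proof}

Given $s\in(0,1]$, a \emph{rest} applies $v=0$ until the first time at which $h(x)\geq s$, or $s$ time units have passed, or the state is at distance $s$ from where the rest began. Its length may be zero.

\begin{corollary}\label{cor:rest}
Let Assumption~\ref{as:cbf} hold and let $b>0$. Every rest that begins in $\D\cap\B_b$ costs at most $C\sqrt s$, with $C$ independent of $s$, and ends in a compact set $K_{b,s}\subset\D\cap\B_{b+s}$. Neither $C$ nor $K_{b,s}$ depends on the initial point.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:safe} with radius $b+1$ gives $h(x(t))\geq\min\{\gamma,\mu\}t$ during the rest. Hence $\|u\|+\|\dot x\|\leq Ct^{-1/4}$, so the cost is at most $C\sqrt s$ and the displacement by time $t$ is at most $Ct^{3/4}$. The rest thus ends with $h\geq s$ or lasts at least $\min\{s,(s/C)^{4/3}\}$. In both cases the final value of $h$ has a uniform positive lower bound.
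\end{proof}

\section{Approximate Dynamic Programming on Dyadic Scales}

\subsection{Value Function Approximation}
Fix $\rho>0$ with $\B_\rho\subset\Omega$ and set $\rho_j\coloneqq2^{-j}\rho$ for $j\geq0$. \emph{Task} $j$ is to reach $\B_{\rho_j}$, and a state $x\neq0$ is assigned the task $j(x)\coloneqq\min\{j\geq0\,|\,\|x\|>\rho_j\}$. In task $j$ we write $x=\rho_j\xi$ and $v=\rho_ja$. Then $\dot\xi=F_j(\xi,a)$ and $r(x,u)=\rho_j^2r_j(\xi,a)$, where
\begin{equation}\label{eq:scaled}
F_j(\xi,a)\coloneqq\rho_j^{-1}(f+gk_b)(\rho_j\xi)+g(\rho_j\xi)a,\qquad
r_j(\xi,a)\coloneqq r\big(\xi,\,a+\rho_j^{-1}k_b(\rho_j\xi)\big).
\end{equation}
The resolution is set by one integer $N\geq2$, the \emph{level}. It determines a sampling period, a finite action set, a domain, and the grid cell of a point:
\[
\tau\coloneqq2^{-N},\quad
\mathcal A\coloneqq\{a\in\tau\mathbb Z^m\,|\,\|a\|\leq N\},\quad
\Omega_j\coloneqq\{\xi\,|\,\|\xi\|<N,\ \rho_j\xi\in\Omega\},\quad
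[\xi]\coloneqq\lfloor\xi/\tau^2\rfloor .
\]
Task $j$ has a table of weights $W_j([\xi],a)\in\{0,\tau^2,2\tau^2,\dots,N\}$, initially zero. Its critic is
\begin{equation}\label{eq:critic}
\hat V_j(\xi)\coloneqq
\begin{cases}
0,&\|\xi\|\leq1,\\
N,&\xi\notin\Omega_j,\\
\min_{a\in\mathcal A}W_j([\xi],a),&\text{otherwise.}
\end{cases}
\end{equation}
The \emph{greedy} action is the first minimizer in a fixed ordering of $\mathcal A$. When $f$ is differentiable at the origin, and only then, we allow the option of \emph{shared tables}, in which all tasks $j\geq N$ use the same table. These tasks have the same domain $\{\|\xi\|<N\}$, and with this option each level uses finite memory.

\subsection{Bellman Error}
A \emph{transition} starts from $\xi\in\Omega_j$ with $\|\xi\|>1$ and holds an action $a\in\mathcal A$ for time $\tau$, stopping early if the state leaves $\Omega_j$. It is well defined and stays in $\D$ by Theorem~\ref{thm:safe}. Let $\xi^+$ be its endpoint and let $\sigma$ be $\int r_j\,dt$ rounded up to a multiple of $\tau^2$, so that $\sigma\geq\tau^2$. The Bellman error and the update law are
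\begin{equation}\label{eq:update}
\delta\coloneqq\min\{N,\,\sigma+\hat V_j(\xi^+)\}-W_j([\xi],a),\qquad
W_j([\xi],a)\leftarrow W_j([\xi],a)+\max\{\delta,0\}.
\end{equation}
An update with $\delta>0$ is a \emph{correction}. A \emph{leg} of task $j$ starts from $\xi$ with $\|\xi\|>1$ and $\hat V_j(\xi)<N$. It performs greedy transitions, applying \eqref{eq:update} after each, until a correction occurs or $\|\xi^+\|\leq1$. We call a leg or a transition \emph{corrected} if it ends with a correction.

\begin{lemma}\label{lem:leg}
At level $N$, each table receives at most $S_N\coloneqq N4^N(2N4^N)^n(2N2^N+1)^m$ corrections. A leg lasts at most $N2^N$ time units. If it starts from $\xi$, its uncorrected transitions together cost at most $\rho_j^2\hat V_j(\xi)$, with $\hat V_j$ evaluated at the start of the leg.
\end{lemma}

\begin{proof}
There are at most $(2N4^N)^n$ cells and $(2N2^N+1)^m$ actions, and an entry can rise at most $N4^N$ times. An uncorrected greedy transition from a point with $\hat V_j(\xi)<N$ leaves the table unchanged and satisfies $\sigma+\hat V_j(\xi^+)\leq\hat V_j(\xi)$. Summing this inequality bounds the cost. Since $\sigma\geq\tau^2$, it also shows that a leg has at most $N4^N$ transitions.
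\end{proof}

\subsection{System Identification}
Suppose a model $f=f_0+Y\theta+\varepsilon_\theta$ is available, where $f_0$ and $Y:\R^n\to\R^{n\times p}$ are known and locally Lipschitz. No bound on $\theta\in\R^p$ or on the reconstruction error $\varepsilon_\theta$ is assumed. The model is \emph{exact} if $\varepsilon_\theta\equiv0$. We use a batch least-squares estimate in the manner of \cite{KK}:
\begin{gather*}
\Phi(t)\coloneqq\int_0^tY(x)\,dt',\qquad z(t)\coloneqq x(t)-x_0-\int_0^t\big(f_0(x)+g(x)u\big)dt',\\
G(t)\coloneqq\int_0^t\Phi^T\Phi\,dt',\qquad\hat\theta(t)\coloneqq G(t)^\dagger\int_0^t\Phi^Tz\,dt'.
\end{gather*}
Let $\mathcal N(t)\coloneqq\ker G(t)$. Then $\mathcal N(0)=\R^p$, and for $t>0$ the space $\mathcal N(t)$ consists of those $\vartheta$ for which $Y(x(t'))\vartheta=0$ on $[0,t]$. A transition is \emph{simulated} at time $t$ by replacing $f$ with $f_0+Y\hat\theta(t)$ in \eqref{eq:scaled}. It is \emph{certified} if the simulated arc exists in $\D$ and $Y(x)\mathcal N(t)=\{0\}$ at each of its points $x$.

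\begin{lemma}\label{lem:id}
Let the model be exact. A certified transition coincides with the transition of the plant from the same state and action. If, after time $t$, the plant executes a transition that was not certified at time $t$, then at its end $\dim\mathcal N<\dim\mathcal N(t)$.
\end{lemma}

\begin{proof}
Since $z=\Phi\theta$, we have $\theta-\hat\theta(t)\in\mathcal N(t)$. The two drifts therefore agree wherever $Y(x)\mathcal N(t)=\{0\}$, and the first claim follows from uniqueness of solutions. If the executed arc had $Y(x)\mathcal N(t)=\{0\}$ throughout, it would also be the simulated arc and would be certified. Hence some vector of $\mathcal N(t)$ leaves the kernel.
\end{proof}

\section{Safe Exploration via Certified Simulation of Experience}
A \emph{rehearsal} simulates a leg from the current state, applying \eqref{eq:update} as usual, but stops without an update at the first uncertified transition. The simulation is repeated from the same state until it finishes without a correction or until $\hat V_j=N$ at that state. By Lemma~\ref{lem:leg} this takes finitely many repetitions. We treat the computation as exact and instantaneous.

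The design parameters are $c_b$, $\rho$, a number $s\in(0,1]$ with $s\leq\min_{\B_\rho}h$, an initial level $N_0\geq2$, and the last level $N_1\in\{0,1,\dots,\infty\}$ at which the model is used. The choice $N_1=0$ uses no model. Starting with $N=N_0$, the controller proceeds as follows.
\begin{enumerate}
\item[(S1)] If $x=0$, apply $v=0$ forever. Otherwise set $j\coloneqq j(x)$.
\item[(S2)] If $N\leq N_1$, rehearse task $j$.
\item[(S3)] If $\hat V_j(x/\rho_j)=N$, increase $N$ by one, reset all tables to zero, and return to (S2).
\item[(S4)] Execute a leg of task $j$ on the plant, then rest, and return to (S1).
\end{enumerate}

\subsection{Upper Bounds on the Critic}
Call the tables \emph{sound} if every correction since the last reset was computed from a transition of the true dynamics. This is the case when $N>N_1$, and at every level when the model is exact (Lemma~\ref{lem:id}). We bound sound tables by comparison with trajectories that the controller need never have seen.

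\begin{definition}
Let $\Lambda\geq1$. A \emph{$\Lambda$-reference} for task $j$ is a solution $\bar\xi$ of $\dot\xi=F_j(\xi,\bar a(t))$ on $[0,T]$ such that:
\begin{enumerate}
\item $T\leq\Lambda$, $\|\bar\xi(T)\|\leq1/2$, and $\bar a$ is $\Lambda$-Lipschitz;
\item for each $t$, on the set $\B_{1/\Lambda}(\bar\xi(t))\times\B_{1/\Lambda}(\bar a(t))$ we have $\rho_j\xi\in\Omega$ and $\|\xi\|,\|a\|,\|F_j\|\leq\Lambda$, and $F_j$ and $r_j$ are $\Lambda$-Lipschitz in each argument.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ref}
Let Assumption~\ref{as:cbf} hold. For all $\Lambda\geq1$ and $\eta>0$ there exist $\beta>0$ and $N^*$ such that, for $N\geq N^*$, all sound tables, all $j$, and all $\Lambda$-references for task $j$,
\[
\hat V_j(\xi)\leq\int_0^Tr_j(\bar\xi,\bar a)\,dt+\eta\qquad\text{whenever }\|\xi-\bar\xi(0)\|\leq\beta .
\]
\end{lemma}

\begin{proof}
The critic never decreases between resets. Hence every positive entry $W_j(c,a)$ has a \emph{witness}, namely the transition that last corrected it, which starts from some $y$ with $[y]=c$, uses the action $a$, and satisfies
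\begin{equation}\label{eq:witness}
W_j(c,a)\leq\sigma+\hat V_j(y^+)
\end{equation}
for the current critic. With shared tables and $j\geq N$, the witness may belong to another task $j'\geq N$. To allow for this, let $\omega_N$ be the supremum of $\|F_j-F_{j'}\|+|r_j-r_{j'}|$ over $j,j'\geq N$ and $\|\xi\|,\|a\|\leq\Lambda$. Since $f$ and $k_b$ are then differentiable at the origin, \eqref{eq:scaled} shows that $\omega_N\to0$. Without sharing put $\omega_N\coloneqq0$.

Let $L\coloneqq\lfloor T/\tau\rfloor$ and let $a_i$ be a point of $\tau\mathbb Z^m$ nearest to $\bar a(i\tau)$. Then $\|a_i-\bar a(t)\|\leq(\Lambda+\sqrt m)\tau$ on $[i\tau,(i+1)\tau]$ for $i<L$. Define
\[
\epsilon_N\coloneqq\omega_N+\Lambda(\Lambda+\sqrt m)\tau+\sqrt n\,\tau,\qquad E\coloneqq(\beta+\Lambda\epsilon_N)e^{\Lambda^2}.
\]
Choose $\beta$ small and $N^*>\Lambda$ large so that, for $N\geq N^*$,
\[
(\Lambda+\sqrt m)\tau\leq1/\Lambda,\qquad E<1/\Lambda,\qquad E+\Lambda\tau\leq1/2,\qquad\Lambda(\Lambda E+\epsilon_N)\leq\eta .
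\]
In particular $a_i\in\mathcal A$.

We build a chain from $z_0\coloneqq\xi$. Given $z_i\in\Omega_j$, stop if $\hat V_j(z_i)=0$ or $i=L$. Otherwise $W_j([z_i],a_i)>0$. Let its witness start at $y_i$ and have rounded cost $\sigma_i$, and put $z_{i+1}\coloneqq y_i^+$. By \eqref{eq:critic} and \eqref{eq:witness},
\begin{equation}\label{eq:chain}
\hat V_j(z_i)\leq\sigma_i+\hat V_j(z_{i+1}).
\end{equation}
Place the $i$th witness on $[i\tau,(i+1)\tau]$ and let $e(t)$ be the distance of the resulting path from $\bar\xi(t)$. The jumps from $z_i$ to $y_i$ stay within a cell, so their total length is at most $L\sqrt n\,\tau^2\leq\Lambda\sqrt n\,\tau$. If $e\leq1/\Lambda$ before time $t$, the Lipschitz bounds give
\[
e(t)\leq\beta+\Lambda\epsilon_N+\Lambda\int_0^te\,dt',
\]
and Gronwall's inequality gives $e(t)\leq E<1/\Lambda$. By induction on $i$ and continuity within each witness, $e\leq E$ along the whole chain. Thus no witness in the chain stops early, and every $z_i$ lies in $\Omega_j$.

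If the chain reaches $i=L$, then $\|z_L\|\leq E+\Lambda\tau+1/2\leq1$. It therefore always ends at a point where $\hat V_j=0$. Summing \eqref{eq:chain}, and using $r_j\geq0$ and the bound $L\tau^2\leq\Lambda\tau$ on the total rounding, we obtain
\[
\hat V_j(\xi)\leq\sum_i\sigma_i\leq\int_0^Tr_j(\bar\xi,\bar a)\,dt+\Lambda(\Lambda E+\epsilon_N).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{as:cbf} and \ref{as:feas}(b) hold. There exist $\rho^*,\Gamma>0$, independent of $\rho$ and $s$, such that $V(x)\leq\Gamma\|x\|^2$ on $\B_{\rho^*}$ and the following is true. Let $K\subset\Omega$ be a compact set on which $V$ is finite. Each statement below holds for all sound tables once $N$ is sufficiently large:
\begin{enumerate}
\item $\hat V_j(\xi)\leq\Gamma$ whenever $\rho_j\leq\rho^*$ and $\|\xi\|\leq2$;
\item $\hat V_{j(x)}(x/\rho_{j(x)})<N$ for all $x\in K\setminus\{0\}$;
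\item $\rho^2\hat V_0(x/\rho)\leq\psi(x)$ on $K$, where $\psi:K\to\R$ is a given continuous function with $\psi>V$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $c\geq1$ and $\lambda,\rho^*>0$ so that $\B_{(2c+1)\rho^*}\subset\Omega$ and so that, under $u=k_0(x)$, we have $\|x(t)\|\leq ce^{-\lambda t}\|x(0)\|$ for $\|x(0)\|\leq2\rho^*$. This gives the quadratic bound on $V$. The maps $f,g,k_b,k_0$ are Lipschitz on $\B_{(2c+1)\rho^*}$, and $f,k_b,k_0$ vanish at the origin. Hence, for $\|\xi\|\leq2c+1$ and bounded $a$, the maps $F_j$ and $r_j$ are bounded and Lipschitz uniformly in $\rho_j\leq\rho^*$. For $\|x(0)\|\leq2\rho_j$, set
\[
\bar\xi\coloneqq x/\rho_j,\qquad\bar a\coloneqq(k_0-k_b)(x)/\rho_j,\qquad T\coloneqq\lambda^{-1}\ln(4c).
\]
This is a $\Lambda$-reference, and both $\Lambda$ and its cost are bounded independently of $\rho_j$ and $x(0)$. Lemma~\ref{lem:ref} with $\eta=1$ proves (1).

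Now fix $j$, a point $x\in K$, and $\epsilon>0$. Take an admissible input from $x$ with cost less than $V(x)+\epsilon$. Since the cost is finite, $\|x(T)\|<\rho_j/2$ for some $T$. Approximate the input in $L^2[0,T]$ by uniformly bounded Lipschitz inputs. By continuous dependence, a sufficiently close one keeps the state in $\Omega$ on $[0,T]$ and preserves both strict inequalities. Subtracting $k_b(x(t))$ and scaling gives a $\Lambda$-reference for some $\Lambda$, because the trajectory is a compact subset of $\Omega$. By Lemma~\ref{lem:ref}, there is a neighborhood of $x$ on which, for all large $N$,
\begin{equation}\label{eq:local}
\rho_j^2\hat V_j(\,\cdot\,/\rho_j)\leq V(x)+2\epsilon .
\end{equation}
A finite subcover bounds $\hat V_j(\cdot/\rho_j)$ on $K$ by a constant independent of $N$. We use this for $j=0$ and for the finitely many $j$ with $\rho_j>\rho^*$. The other tasks are covered by (1), since $\|x\|\leq2\rho_{j(x)}$ when $j(x)\geq1$. This proves (2). For (3), take $j=0$, choose $\epsilon$ and the neighborhood in \eqref{eq:local} so that $V(x)+2\epsilon<\psi$ on its intersection with $K$, and again pass to a finite subcover.
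\end{proof}

\subsection{Convergence Analysis}
We can now state the main result. From here on, a leg means one executed on the plant unless it is called simulated.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cbf}--\ref{as:feas} hold, and suppose that either
\begin{itemize}
\item[(A)] $\C$ is compact and $N_1<\infty$, with no condition on the model; or
\item[(B)] the model is exact and $N_1=\infty$, with $\C$ possibly unbounded.
\end{itemize}
Then, for every choice of the remaining design parameters and every $x_0\in\D$, the controller (S1)--(S4) has the following properties.
\begin{enumerate}
\item The solution exists for all $t\geq0$, the input is bounded and piecewise continuous, and $\inf_{t\geq0}h(x(t))>0$.
\item $J(x_0,u)<\infty$, $x(t)\to0$, and $u(t)\to0$. For $\epsilon\in(0,1]$, the total time spent outside $\B_\epsilon$ is at most $C(1+\ln(1/\epsilon))$.
\item In case (B), at most $p$ legs are corrected. In case (A), if $f$ is differentiable at the origin and the tables are shared, finitely many legs are corrected. In both situations $\|x(t)\|+\|u(t)\|\leq Ce^{-\lambda t}$ for some $\lambda>0$.
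\end{enumerate}
\end{theorem}

\begin{remark}
The only restrictions on $\rho$ and $s$ involve the known function $h$, and $c_b$ and $N_0$ are arbitrary. The constants in the conclusion depend on the plant, the design parameters, and $x_0$. The theorem does not assert Lyapunov stability while the tables are untrained. Nor does it assert that $\hat\theta\to\theta$, which cannot be guaranteed without excitation. In case (B), $\hat\theta=\theta$ as soon as $G$ is invertible.
\end{remark}

\begin{proof}
We first find a compact set $K\subset\Omega$ that contains the state at every visit to (S1). An uncorrected leg ends in $\B_\rho$, where $h\geq s$, so the rest that follows it has zero length. In case (A), choose $b$ with $\C\subset\B_b$ and let $K\coloneqq\{x_0\}\cup K_{b,s}$, with $K_{b,s}$ from Corollary~\ref{cor:rest}.

In case (B), consider a corrected leg. The last simulated leg before it started from the same state, used the same table, and made no correction. If all transitions of the executed leg had been certified, then by Lemma~\ref{lem:id} the simulated leg would have followed it and made the same correction. So one of them was not certified, and $\dim\mathcal N$ has dropped. At most $p$ legs are therefore corrected, and we take $K$ to be $\B_\rho$ together with at most $p+1$ points.

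By Proposition~\ref{prop:upper}(2), step (S3) never raises the level once it is large enough. Let $\bar N$ bound the level, let $S\coloneqq\sum_{N\leq\bar N}S_N$, and let $d$ be an integer with $2^d\geq\bar N$. By Lemma~\ref{lem:leg}, each task has at most $S$ corrected legs, and every leg lasts at most $\bar N2^{\bar N}$.

Next we count all legs of a task. An uncorrected leg of task $j$ is followed by a task larger than $j$. Any leg of a task $j'\geq d$ ends in $\B_{\rho_{j'-d}}\subset\B_\rho$, so it is followed by a rest of zero length and by a task larger than $j'-d$. Between two successive uncorrected legs of task $j$, the task must pass from a value above $j$ to a value at most $j$. This requires a corrected leg of one of the tasks $j+1,\dots,j+d$. Consequently
\begin{equation}\label{eq:count}
\text{each task has at most }1+(d+1)S\text{ legs,}
\end{equation}
and at most $dS$ rests have positive length.

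Legs start in $K$, stay in $\B_{\bar N\rho}$, and use $\|v\|\leq\bar N\rho$. Rests begin where legs end and move the state by at most one. By Theorem~\ref{thm:safe}, the whole trajectory lies in a compact subset of $\D$, on which $\|k_b(x)\|\leq C\|x\|$. Hence
\begin{equation}\label{eq:size}
\|x\|+\|u\|\leq C2^{-j}\quad\text{during every leg of task }j .
\end{equation}
If $x=0$ at some visit to (S1), the state remains there and the claims follow. Otherwise there are infinitely many legs, and by \eqref{eq:count} their tasks tend to infinity. Infinitely many legs then end in their target ball, and each of these lasts at least $2^{-\bar N}$. The switching times therefore do not accumulate, which proves (1).

By \eqref{eq:count} and \eqref{eq:size}, $x$ and $u$ tend to zero and the legs cost at most $C\sum_j4^{-j}$ in total. The finitely many rests of positive length add a finite amount. Only tasks with $C2^{-j}>\epsilon$ can leave $\B_\epsilon$, which gives the bound on the time and proves (2).

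With shared tables, level $N$ has $N+1$ tables, so the total number of corrections is finite. In this situation and in case (B) there is thus a time after which every leg is uncorrected. From then on the task increases at least once every $\bar N2^{\bar N}$ time units, and \eqref{eq:size} gives the exponential bound in (3).
\end{proof}

The remaining case is an unbounded safe set with an inexact model. The next result turns ultimate boundedness into convergence in that setting. The controller of \cite{CB} can serve as the fallback whenever \cite[Thm.~2]{CB} applies to the stated initial conditions with an ultimate bound below $\zeta_1$.

\begin{corollary}\label{cor:fallback}
Let $\rho\leq\zeta_1$, $\zeta_1+s<\zeta<\infty$, and $N_1<\infty$. Let Assumptions~\ref{as:cbf} and \ref{as:feas}(b) hold, and let $V$ be finite on $\D\cap\B_{\zeta_1+s}$. Suppose a fallback controller steers every state of $\D\cap\B_\zeta$ to $\B_{\zeta_1}$ in finite time, within $\D$, using a bounded piecewise continuous input. Begin the execution with a rest, and before every rest run the fallback until $\|x\|\leq\zeta_1$. Then the conclusions of Theorem~\ref{thm:main} for case (A) hold for all $x_0\in\D\cap\B_\zeta$.
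\end{corollary}

\begin{proof}
Every leg ends in $\D\cap\B_\zeta$, so every visit to (S1) occurs in the compact set $K_{\zeta_1,s}\subset\Omega$, on which $V$ is finite. Like a rest, the fallback is inactive in $\B_\rho$. The proof of \eqref{eq:count} is therefore unchanged, and the fallback runs finitely often. It adds finitely many compact arcs in $\D$, and the rest of the proof applies as written.
\end{proof}

\subsection{Performance Analysis}
We now compare the controller with the constrained optimum. In \emph{repeated operation}, run $e=1,2,\dots$ starts at (S1) from a state $x^e$, inherits the level and tables of the previous run, and may be ended after any leg. Its cost is $J_e$. Put $\bar V\coloneqq\sup_{\D}V$.

\begin{theorem}\label{thm:cost}
Let $\C$ be compact, let Assumptions~\ref{as:cbf}--\ref{as:feas} hold, and let $\eta>0$. Let $X\subset\D$ be a compact set such that the restriction of $V$ to $X$ is continuous, for example any finite set. Then $\bar V<\infty$, and for all sufficiently small $\rho$ and $s$ there exists $N^*$ such that the following hold for $N_0\geq N^*$.
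\begin{enumerate}
\item Let $N_1=0$. There is a constant $C$ such that, for any number of runs from any states $x^e\in X$,
\[
\sum_e\max\{0,\ J_e-V(x^e)-\eta\}\leq C .
\]
Moreover, $|\rho^2\hat V_0(x^e/\rho)-V(x^e)|\leq\eta$ at the start of all but at most $S_{N_0}$ runs.
\item Let the model be exact and $N_1=\infty$. For every $x_0\in X$, the trajectory that starts with no data and zero tables satisfies
\begin{equation}\label{eq:price}
J(x_0,u)\leq V(x_0)+p\,\bar V+\eta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
An input that safely steers $x$ into the interior of $\B_{\rho^*}$ does the same for nearby states at a similar cost, so $V$ is locally bounded on $\D$. Corollary~\ref{cor:rest} then gives $\bar V<\infty$.

Put $\epsilon\coloneqq\eta/(4p+4)$. Take $\rho\leq\rho^*$ with $\Gamma\rho^2\leq\epsilon$, and take $s$ so small that every rest costs at most $\epsilon$. All visits to (S1) occur in $K\coloneqq X\cup K_{b,s}$, where $\C\subset\B_b$. By Theorem~\ref{thm:safe}, a single transition in a leg that starts in $K$ costs at most $C2^{-N}(1+N)^4$, with $C$ independent of $N$. Choose $N^*$ so that, for $N\geq N^*$, this is at most $\epsilon$ and Proposition~\ref{prop:upper} applies both to $K$ with $\psi=\bar V+\epsilon$ and to $X$ with $\psi=V+\epsilon$. The tables are sound in both parts of the theorem, so the level stays at $N_0$.

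Remove from a run its corrected transitions and the rests that follow them, and call the remaining pieces \emph{descents}. Within a descent the tasks strictly increase from leg to leg. By Lemma~\ref{lem:leg} and Proposition~\ref{prop:upper}(1), the tasks $j\geq1$ contribute at most $\Gamma\sum_{j\geq1}\rho_j^2\leq\epsilon$. By Proposition~\ref{prop:upper}(3), the first descent of a run from $x\in X$ thus costs at most $V(x)+2\epsilon$, and every other descent at most $\bar V+2\epsilon$. Charge to each correction on the plant its own transition, the following rest, and the following descent. Each charge is at most $\bar V+4\epsilon$. In part (2) there are at most $p$ charges by Theorem~\ref{thm:main}, which proves \eqref{eq:price}.

For part (1), fix $d$ with $2^d\geq N_0$ and consider a correction in a task $j\geq d$. Its transition costs at most $C4^{-j}$ by \eqref{eq:size}, where $C$ is uniform over legs that start in $K$. Its rest has zero length, and its descent involves only tasks above $j-d$, so that descent costs at most $\Gamma\rho_{j-d}^2$. Each task has at most $S_{N_0}$ corrections over all runs. The sum of all charges is therefore at most $S_{N_0}\big(d(\bar V+4\epsilon)+C\sum_j4^{-j}\big)$, which proves the first claim.

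Finally, $\rho^2\hat V_0(x^e/\rho)\leq V(x^e)+\epsilon$ always holds. If $x^e\in\B_\rho$, or if the first leg of the run is uncorrected, then $\B_\rho$ is safely reached at a cost of at most $\rho^2\hat V_0(x^e/\rho)$. In that case $V(x^e)\leq\rho^2\hat V_0(x^e/\rho)+\Gamma\rho^2$. Every other run corrects the table of task $0$, which happens at most $S_{N_0}$ times.
\end{proof}

\section{Examples}\label{sec:ex}
The examples in this section are analytical. A \emph{controller} means any deterministic causal map from state histories to locally bounded inputs that yields a unique closed-loop solution for each plant considered. An unsafe or incomplete trajectory is assigned infinite cost.

\paragraph*{Deadlock}
Let $\dot x=u$ and $Q=R=I$. Let $\C$ be compact, with $\D$ connected and $\nabla h\neq0$ on $\partial\C$. Suppose $\|x\|$ has a strict local minimum over $\C$ at some $x^\circ\in\partial\C$, as happens in the pocket of a concave obstacle. With a perfectly learned policy, the controller of \cite{CB} is $u=-x-\frac{c_b}{2}\nabla B(x)^T$, where $B\geq0$ is its barrier. Thus $U\coloneqq\|x\|^2+c_bB$ does not increase. Choose $0<\ell<\|x^\circ\|$ and $\epsilon>0$ so that $\|x\|^2\geq\|x^\circ\|^2+\epsilon$ on $\C\cap\partial\B_\ell(x^\circ)$. The open set
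\[
\{x\in\D\,|\,\|x-x^\circ\|<\ell,\ U(x)<\|x^\circ\|^2+\epsilon\}
\]
is forward invariant, bounded away from the origin, and nonempty for all small $c_b$. Convergence therefore cannot be obtained from a sharper analysis of that controller. Assumptions~\ref{as:cbf}--\ref{as:feas} hold here, so Theorem~\ref{thm:main} gives convergence from every $x_0\in\D$.

\paragraph*{Unknown Corridors}
The next construction is a continuous analogue of the parallel-path lower bound for the Canadian traveller problem \cite{Westphal}. It shows that \eqref{eq:price} is sharp.

\begin{proposition}\label{prop:lower}
For every $p\geq1$ and $\eta>0$ there exist a compact $\C\subset\R^2$, a state $x_0\in\D$, and a smooth exact model with $p$ parameters and $g=Q=R=I$, together with $p+1$ parameter values satisfying Assumptions~\ref{as:cbf}--\ref{as:feas}, such that every controller incurs
\[
J\geq V(x_0)+(p-\eta)\bar V
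\]
for at least one of these values.
\end{proposition}

\begin{proof}
Let $x_0=(8,0)$. Let $\C$ be the disc $\B_{p+10}(x_0)$ minus the open ellipses $(x_1-4)^2/9+16(x_2-i)^2<1$, $i=1,\dots,p$. Let $h$ be the product of the defining polynomials, each signed to be positive on $\D$. The boundary curves are disjoint, so $\nabla h\neq0$ on $\partial\C$. The set $\D\cap\{4\leq x_1\leq6\}$ consists of corridors $D_0,\dots,D_p$, where $D_i$ contains the segment $x_2=i+1/2$. Choose smooth functions $\chi_i(x_2)\in[0,1]$ equal to one on $D_i$ and zero on the other corridors, and a smooth $w\geq0$ supported in $(0,1)$ with integral one. For $A>0$ define $f^i\coloneqq(f^i_1,0)^T$ by
\[
f_1^i(x)\coloneqq A\big[w(x_1-5)+(p+1)(1-\chi_i(x_2))\,w(x_1-4)\big],\qquad i=0,\dots,p .
\]
These drifts belong to the model with $f_0=f^0$ and $Y=[f^1-f^0,\dots,f^p-f^0]$. Near the origin they vanish, so $u=-x$ is exponentially stabilizing.

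Within a corridor, $f_1^i$ depends only on $x_1$, and $u_1^2=(\dot x_1-f^i_1)^2\geq-4f^i_1\dot x_1$. Passing from $x_1=6$ to $x_1=5$ therefore costs at least $4A$. For plant $i$, passing from $x_1=5$ to $x_1=4$ in a corridor other than $D_i$ costs at least $4A(p+1)$.

Conversely, the input $u=(-2f^i_1-1,0)^T$ crosses $D_i$ from right to left along $x_2=i+1/2$ in at most two time units. Its control cost is $\int_4^6(2f^i_1+1)^2/(f^i_1+1)\,dx_1\leq4A+2$. From any point of a corridor, $u=(1,0)^T$ safely reaches $x_1=6$ in at most two time units, because the corridors widen to the right. The drift vanishes on each of the sets $\D\cap\{x_1\leq4\}$ and $\D\cap\{x_1\geq6\}$, and any two points of one set are joined within it by a polygonal path of bounded length. Hence, for each plant,
\begin{equation}\label{eq:VA}
4A\leq V(x_0)\leq\bar V\leq4A+C_p,
\end{equation}
where $C_p$ does not depend on $A$.

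Suppose a controller has cost below $4A(p+1)$ on all $p+1$ plants. On plant $i$ the state must reach $x_1=4$, and it can first do so only through $D_i$. It therefore meets the gate $G_i\coloneqq D_i\cap\{x_1=5\}$ at a first time $t_i$, with $x_1>4$ on $[0,t_i]$. Choose $i$ with $t_i$ largest, and let $k\neq i$. On $\D$, the drifts $f^i$ and $f^k$ differ only in the parts of $D_i$ and $D_k$ where $4<x_1<5$. By causality, the two trajectories agree until they first meet $G_i\cup G_k$. If this happened at $G_i$, we would have $t_k>t_i$. So the trajectory of plant $i$ meets every $G_k$ before $G_i$.

While $x_1>4$, the state can change corridors only through $x_1>6$. This trajectory thus passes from $x_1=6$ to $x_1=5$ at least $p+1$ times, a contradiction. On some plant, then, $J\geq4A(p+1)\geq V(x_0)+p\bar V-(p+1)C_p$ by \eqref{eq:VA}. It remains to take $A$ with $4A\eta\geq(p+1)C_p$.
\end{proof}

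\paragraph*{An Unbounded Safe Set}
Our last example shows that compactness cannot simply be deleted from case (A) of Theorem~\ref{thm:main}, whatever controller is used.

\begin{proposition}\label{prop:unbounded}
For $\C=\R^2$ there exist $g$, $x_0$, and a family of drifts satisfying Assumptions~\ref{as:cbf}--\ref{as:feas} such that every controller fails to achieve $x(t)\to0$ for one of them.
\end{proposition}

\begin{proof}
Take $h\equiv1$ and write $y\coloneqq x_2-3$. Let $Z$ be the union of the rays $\{x_1\geq1,\,|y|=1\}$ and the segments $\{2k\leq x_1\leq2k+1,\,y=0\}$, $k\geq1$. Put $g(x)\coloneqq(0,\operatorname{dist}(x,Z))^T$. Let $\phi$ be Lipschitz, with $\phi(y)=1$ for $|y|\leq1$ and $\phi(y)=-1$ for $|y|\geq2$. Given signs $\nu_1,\nu_2,\ldots\in\{-1,1\}$, define
\[
f_1\coloneqq\phi(y)x_1,\qquad f_2\coloneqq y\sin(\pi x_1),
\]
except that $f_2\coloneqq0$ where $x_1\leq1$, and where $2k\leq x_1\leq2k+1$ and $\nu_ky\leq0$. This drift is locally Lipschitz, and $u=-x_2$ is locally exponentially stabilizing.

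We check that $V$ is finite. Outside $Z$, the rate $\dot y$ can be prescribed freely. If $x_1<1$, move $x_2$ to zero before $x_1$ reaches one, and then apply $u=0$. If $|y|>1$, bring $|y|$ to at least two and hold it until $x_1<1$. In the remaining case, apply $u=0$ until either $|y|>1$, or $|y|<1$ and $x_1\in(2k-1,2k)$ for some $k\geq1$. In the latter event, steer $y$ close to $\nu_k$, hold it until $x_1=2k$, and apply $u=0$. The drift then carries $|y|$ above one.

Now let any controller start from $x_0=(1,3)$. While $|y|\leq1$ we have $\dot x_1=x_1$. For $x_1\in[2k-1,2k]$ the state cannot leave the strip $|y|\leq1$, since on its edges $g=0$ and $yf_2\leq0$. The trajectory up to $x_1=2k$ does not depend on $\nu_k,\nu_{k+1},\dots$, so we may choose $\nu_k$ inductively such that $\nu_ky\leq0$ at that moment. For $x_1\in[2k,2k+1]$ the state is then confined between the invariant lines $y=0$ and $y=-\nu_k$. With these signs, $|y|\leq1$ and $x_1=e^t$ for as long as the solution exists.
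\end{proof}

\section{Conclusions}
We have shown that a safeguarded learning controller can regulate an unknown control affine system exactly, without excitation, smoothness of the value function, or gain conditions. On compact safe sets no model is needed, and with an exact $p$-parameter model the worst-case cost of learning is $p\bar V$. These guarantees have a computational price. Each transition on the plant requires only one minimization over $\mathcal A$ and one table update, but the tables grow exponentially with $n+m$, unlike the kernels used in \cite{CB}. The thresholds in Theorem~\ref{thm:cost} depend on the plant, and the bound \eqref{eq:price} relies on exact data and exact simulation. Natural next steps are to treat measurement noise and to find compact approximators for which Lemma~\ref{lem:ref} remains true.

\begin{thebibliography}{99}
\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Autom. Control}, 62, 2017.
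\bibitem{Barto} A.~G. Barto, S.~J. Bradtke, and S.~P. Singh. Learning to act using real-time dynamic programming. \emph{Artificial Intelligence}, 72, 1995.
\bibitem{Brafman} R.~I. Brafman and M.~Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{J. Mach. Learn. Res.}, 3, 2002.
\bibitem{CB} M.~H. Cohen and C.~Belta. Safe exploration in model-based reinforcement learning using control barrier functions. \emph{Automatica}, 147, 2023. arXiv:2104.08171.
\bibitem{Grune} L.~Gr\"une and O.~Junge. Global optimal control of perturbed systems. \emph{J. Optim. Theory Appl.}, 136, 2008.
\bibitem{Heger} M.~Heger. Consideration of risk in reinforcement learning. In \emph{Proc. Int. Conf. Machine Learning}, 1994.
\bibitem{Jankovic} M.~Jankovic. Robust control barrier functions for constrained stabilization of nonlinear systems. \emph{Automatica}, 96, 2018.
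\bibitem{Kamalapurkar} R.~Kamalapurkar, J.~A. Rosenfeld, and W.~E. Dixon. Efficient model-based reinforcement learning for approximate online optimal control. \emph{Automatica}, 74, 2016.
\bibitem{KK} I.~Karafyllis and M.~Krstic. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. \emph{IEEE Trans. Autom. Control}, 63, 2018.
\bibitem{Koenig} S.~Koenig. Minimax real-time heuristic search. \emph{Artificial Intelligence}, 129, 2001.
\bibitem{Korf} R.~E. Korf. Real-time heuristic search. \emph{Artificial Intelligence}, 42, 1990.
\bibitem{Li} L.~Li, M.~L. Littman, T.~J. Walsh, and A.~L. Strehl. Knows what it knows: a framework for self-aware learning. \emph{Machine Learning}, 82, 2011.
\bibitem{Martensson} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6, 1985.
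\bibitem{Moore} A.~W. Moore and C.~G. Atkeson. The parti-game algorithm for variable resolution reinforcement learning in multidimensional state-spaces. \emph{Machine Learning}, 21, 1995.
\bibitem{Prajapat} M.~Prajapat, J.~K\"ohler, M.~N. Zeilinger, and A.~Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.
\bibitem{Reis} M.~F. Reis, A.~P. Aguiar, and P.~Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. \emph{IEEE Control Syst. Lett.}, 5, 2021.
\bibitem{Satharasi} T.~Satharasi, T.~E. Ogri, M.~Qureshi, K.~Volle, and R.~Kamalapurkar. Safe adaptive feedback control via barrier states. arXiv:2601.00476, 2026.
\bibitem{Shen} J.~Shen, W.~Wang, J.~Zhou, and J.~L\"u. Adaptive safety with control barrier functions and triggered batch least-squares identifier. arXiv:2408.01738, 2024.
\bibitem{Vu} T.~D. Vu. Safety-critical Koopman-MPC-initialized practical fixed-time integral reinforcement learning for unknown nonlinear systems. arXiv:2611.41546, 2026.
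\bibitem{Wang} X.~Wang, H.~Zhang, S.~Wang, W.~Xiao, and M.~Guay. Safe learning control with optimality and stability guarantees. \emph{IEEE Trans. Autom. Control}, 2026. arXiv:2501.15373.
\bibitem{Wen} Z.~Wen and B.~Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{Westphal} S.~Westphal. A note on the $k$-Canadian traveller problem. \emph{Inform. Process. Lett.}, 106, 2008.
\end{thebibliography}

\end{document}
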